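\documentclass[11pt, a4paper, twoside]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin = 3 cm]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=black, linkcolor=black, urlcolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cv}{cv}

\title{Bayesian Selective Inference: Finite-sample Coverage of the Uniform and Jeffreys Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the finite-sample coverage of selective posteriors for a normal mean. First, we characterise the selection functions for which upper credible bounds from the uniform prior never overcover, whatever the level, mean and variance. The condition is convexity of the logarithmic derivative. Monotonicity, which had been suggested as sufficient, allows coverage arbitrarily close to any value. Second, we find the exact worst-case coverage of the uniform prior over log-concave selection functions: a nominal one-sided error $\alpha$ can become about $(2\alpha)^{1/2}$. Third, we prove that over the same class the selective Jeffreys prior has error at most $(4/3)\alpha\log(1/\alpha)$ for $\alpha\leq 0.05$, and that under two-sided truncation no fixed prior has an error of smaller order.
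\end{abstract}

\section{Introduction}

When a parameter is analysed only for some outcomes of an experiment, its posterior can be adjusted by conditioning the likelihood on the decision to analyse it. This construction, developed by \citet{yekutieli}, is the Bayesian counterpart of the conditional approach of \citet{fithian}. With a non-informative prior, one would like the resulting credible bounds to have roughly their nominal coverage among the samples that are selected. In this work we determine the direction and the size of the coverage error in finite samples.

Our basic model has one observation $Y\sim N(\theta,\sigma^2)$, typically a sample mean, with $\sigma^2$ known. Given $Y=y$, the selection event $S$ occurs with probability $p(y)$. The selection function $p\colon\R\to[0,1]$ is assumed only to be measurable and not almost everywhere zero. Reporting $\theta$ when $Y$ exceeds a threshold gives $p(y)=\mathbf 1(y>t)$. Applying the threshold to part of the sample, as in data carving, or after adding normal noise, gives $p(y)=\Phi\{c(y-t)\}$ with $c>0$, where $\Phi$ is the standard normal distribution function. Polyhedral selection in regression leads, after conditioning, to the indicator function of an interval \citep{lee}.

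The closest earlier work is that of \citet{ry2020}. Their Proposition 1 shows that, for $p(y)=\mathbf 1(y>t)$, every upper credible bound from the uniform prior has coverage strictly below its nominal level. On the basis of simulations they suggested that the same holds for every increasing $p$. They also recommended the Jeffreys prior of the selective model, and left its frequentist guarantees open. Later, \citet{ry2023} proved that in regular selection models the posterior from a fixed prior is asymptotically equivalent to a uniform-prior posterior in a Gaussian selection model, which makes the model above relevant well beyond normal data. They also discuss the miscalibration of this limit under one-sided selection, and show that exact probability matching by a fixed prior requires $\log p$ to be quadratic, in the spirit of \citet{lindley}. The classical justification of the Jeffreys prior \citep{welch} relies on asymptotic normality, which selection can destroy. Finite-sample coverage bounds are known for the different problem in which the parameter, rather than the observation, is constrained \citep{marchand}.

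In the following section we express coverage in terms of the confidence distribution. Section \ref{SEC: uniform} replaces the sufficient condition of \citet{ry2020} by a necessary and sufficient one, disproves the suggestion about increasing selection functions, and gives sharp bounds on the coverage when $p$ is log-concave. Section \ref{SEC: jeffreys} proves a guarantee for the Jeffreys prior, shows that its order is optimal, and extends the bounds to exponential families. None of the bounds requires the selection probability to stay away from zero. The proofs are in the Appendix.

\section{Coverage under selection} \label{SEC: coverage}

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. The density of $Y$ given $S$ is
\[
f_\theta(y)=\frac{\phi_\sigma(y-\theta)p(y)}{\varphi(\theta)},\qquad \varphi(\theta)=\int\phi_\sigma(x-\theta)p(x)\dd x .
\]
This is an exponential family with natural parameter $\theta/\sigma^2$. Let $I$ be the smallest open interval outside which $p$ vanishes almost everywhere. For $y\in I$, the selective posterior from a prior $\pi$ has density proportional to $\pi(\theta)\phi_\sigma(y-\theta)/\varphi(\theta)$, and we write $\Pi(\theta\mid y)$ for its distribution function.

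By a prior we mean a positive density, possibly improper, that gives a proper posterior for every $y\in I$. It may depend on $p$ and $\sigma$, but not on the data or on the credibility level. The subscript $U$ refers to the uniform prior, and $J$ to the selective Jeffreys prior $\pi_J(\theta)\propto\var_\theta(Y\mid S)^{1/2}$. The uniform prior always gives a proper posterior, because $\varphi(\theta)/\phi_\sigma(y-\theta)$ grows at least exponentially in $|\theta|$ when $y\in I$.

We are interested in the coverage of upper credible bounds, and in the largest error of a one-sided bound with credibility $1-\alpha$:
\[
C_\pi(\theta,\alpha)=\PP_\theta\{\theta\leq\Pi^{-1}(\alpha\mid Y)\mid S\},\qquad
\mathcal E_\pi(\alpha)=\sup_\theta\max\{C_\pi(\theta,\alpha),\,1-C_\pi(\theta,1-\alpha)\}.
\]
Both are non-decreasing in $\alpha\in(0,1)$, and both equal $\alpha$ under exact probability matching.

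The frequentist benchmark is the confidence distribution $H(\theta;y)=\PP_\theta(Y\geq y\mid S)$. The posteriors form an exponential family indexed by $y\in I$, so $\Pi(\theta\mid y)$ is continuous and strictly decreasing in $y$. Hence
\begin{equation}\label{EQ: identity}
C_\pi\{\theta,\Pi(\theta\mid y)\}=H(\theta;y),\qquad y\in I .
\end{equation}
If $f_\theta$ is positive on $I$, then $H$ is also strictly decreasing in $y$, and \eqref{EQ: identity} shows that
\begin{equation}\label{EQ: sign}
C_\pi(\theta,\alpha)-H(\theta;y)\quad\text{has the same sign as}\quad\alpha-\Pi(\theta\mid y).
\end{equation}
In that case $H$ is the posterior distribution function for the data-dependent prior
\begin{equation}\label{EQ: pmp}
\pi_y(\theta)=\frac{\partial H(\theta;y)/\partial\theta}{f_\theta(y)};
\end{equation}
see \citet{fraser}. As a function of $y$, this is proportional to the Stein kernel of $f_\theta$.

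\citet{ry2020} obtained their result by checking, from an explicit formula, that $\pi_y$ is increasing under one-sided truncation. We keep their idea of comparing $\Pi_U$ with $H$ through $\pi_y$. The additional observation is that the slope of $\log\pi_y$ against $\log\{H/(1-H)\}$ is a measure of the skewness of $f_\theta$: it is monotone in the convex transformation order of \citet{vanzwet}. We can therefore compare a selective model with the normal and exponential families without computing $\pi_y$; see Appendix \ref{APP: prelim}.

\section{The uniform prior} \label{SEC: uniform}

We say that $p$ satisfies condition (T) if the following holds after a modification on a null set.
\begin{enumerate}[label=(T)]
\item For some $t\in[-\infty,\infty)$, $p$ vanishes on $(-\infty,t]$ and is positive and differentiable on $(t,\infty)$, and $p'/p$ is convex on $(t,\infty)$.
\end{enumerate}
This is exactly the condition for systematic undercoverage. The proof is given in Appendix \ref{APP: char}.

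\begin{proposition}\label{PROP: char}
For any selection function $p$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $p$ satisfies (T).
\item For every $\sigma>0$, $C_U(\theta,\alpha)\leq\alpha$ for all $(\theta,\alpha)\in\R\times(0,1)$.
\item For every $\sigma$ in some sequence tending to zero, $C_U(\theta,\alpha)\leq\alpha$ for all $(\theta,\alpha)\in\R\times(0,1)$.
\end{enumerate}
When they hold, the inequality is strict for all $(\sigma,\theta,\alpha)$, unless $\log p$ agrees almost everywhere on $\R$ with a polynomial of degree at most two. In that case it is always an equality.
\end{proposition}

No smoothness or monotonicity is assumed in (b) or (c), so both are consequences of the coverage inequality. The result of \citet{ry2020} is the case where $t$ is finite and $p'/p=0$. The function $\Phi\{c(y-t)\}$ satisfies (T) because $\phi/\Phi$ is convex on $\R$ \citep{sampford}, so there is strict undercoverage under data carving with any splitting fraction. Condition (T) is also preserved by products. It therefore covers, for instance, rules that require $Y$ to exceed several independent normal competitors with known distributions.

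\subsection{Increasing selection functions}

Many increasing selection functions violate (T), including some in common use.

\begin{example}
\textit{Logistic randomisation}. Adding logistic noise to $Y$ before thresholding, as in \citet{tian}, gives $p(y)=1/(1+e^{-y})$ in suitable units. This function is increasing and log-concave, but $p'(y)/p(y)=1/(1+e^y)$ is not convex. By Proposition \ref{PROP: char}, some upper credible bounds overcover for every sufficiently small $\sigma$. Strict undercoverage in fact fails for all $\sigma$. Since $p(-y)=e^{-y}p(y)$, the model is invariant under $(y,\theta)\mapsto(-y,-\sigma^2-\theta)$. Thus $C_U(\theta,\alpha)+C_U(-\sigma^2-\theta,1-\alpha)=1$, and each instance of undercoverage is paired with one of overcoverage.
\end{example}

The next result shows that monotonicity alone gives no bound on the coverage. It uses step functions of the kind employed to model publication bias \citep{andrews}, and is proved in Appendix \ref{APP: increasing}.

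\begin{proposition}\label{PROP: increasing}
Let $\sigma=1$ and $c\in(0,1)$. There are increasing selection functions $p_k(y)=\delta_k+(1-\delta_k)\mathbf 1(y>0)$ and parameter values $\theta_k$ such that, under $p_k$,
\[
\lim_{k\to\infty}C_U(\theta_k,\alpha)=c\qquad\text{for every }\alpha\in(0,1).
\]
In particular, the coverage of every equal-tailed credible interval tends to zero.
\end{proposition}

\subsection{Log-concave selection functions}

Log-concavity of $p$ rules out this behaviour. It holds under (T), and for the indicator function of any interval. It also holds for $p(y)=\PP\{(y,W)\in D\}$ when $D$ is convex and the noise $W$ has a log-concave density, because marginals of log-concave functions are log-concave \citep{prekopa}. Define
\[
\Psi(u)=u+u\log(1/u),
\]
an increasing bijection of $(0,1)$. Its inverse is $\Psi^{-1}(\alpha)=\exp(-\chi^2_{4,1-\alpha}/2)$, where $\chi^2_{4,\beta}$ is the $\beta$-quantile of the $\chi^2_4$ distribution. The following result is proved in Appendix \ref{APP: sharp}.

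\begin{proposition}\label{PROP: sharp}
If $p$ is log-concave, then for all $\sigma>0$, $\theta\in\R$ and $\alpha\in(0,1)$,
\begin{equation}\label{EQ: sharp}
\Psi^{-1}(\alpha)<C_U(\theta,\alpha)<1-\Psi^{-1}(1-\alpha).
\end{equation}
Both bounds are best possible for every $\sigma$ and $\alpha$. The lower bound is the limit as $\theta\to-\infty$ for $p(y)=\mathbf 1(y>t)$, and the upper bound is the limit as $\theta\to\infty$ for $p(y)=\mathbf 1(y<t)$.
\end{proposition}

One-sided truncation is therefore the least favourable log-concave selection rule, at all levels simultaneously. For this rule the inequality of \citet{ry2020} is completed to $\Psi^{-1}(\alpha)<C_U(\theta,\alpha)<\alpha$. For example, the infimum of the coverage of a $95\%$ upper bound is $70.1\%$. Since $1-\Psi(1-x)\sim x^2/2$ as $x\to0$,
\begin{equation}\label{EQ: worst}
\sup_{p\text{ log-concave}}\mathcal E_U(\alpha)=1-\Psi^{-1}(1-\alpha)\sim(2\alpha)^{1/2}\qquad\text{as }\alpha\to0 .
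\end{equation}

\section{The Jeffreys prior} \label{SEC: jeffreys}

Under the selective Jeffreys prior, the square-root loss in \eqref{EQ: worst} is reduced to a logarithmic factor. The proof is given in Appendix \ref{APP: jeffreys}.

\begin{proposition}\label{PROP: jeffreys}
If $p$ is log-concave, then for every $\sigma>0$ the Jeffreys posterior is proper for all $y\in I$, and
\[
\mathcal E_J(\alpha)\leq\frac43\,\alpha\log(1/\alpha)\qquad\text{for all }0<\alpha\leq0.05 .
\]
\end{proposition}

Table \ref{TAB: errors} compares the two priors. The Jeffreys bound may be conservative for a particular rule: in the cases tabulated by \citet{ry2020}, the largest error at $\alpha=0.05$ is $0.071$.

\begin{table}[ht]
\centering
\begin{tabular}{l c c c c}
\toprule
Nominal error $\alpha$ & 0.05 & 0.025 & 0.01 & 0.001\\
\midrule
Uniform prior, exact supremum & 0.299 & 0.215 & 0.138 & 0.044\\
Jeffreys prior, upper bound & 0.200 & 0.123 & 0.061 & 0.009\\
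\bottomrule
\end{tabular}
\caption{Worst-case error of one-sided credible bounds over all $\theta$ and all log-concave selection functions, from \eqref{EQ: worst} and Proposition \ref{PROP: jeffreys}.}
\label{TAB: errors}
\end{table}

Over the whole class, however, the constant $4/3$ cannot be lowered below $1$, and no change of prior removes the logarithm. This is shown in Appendix \ref{APP: lower}.

\begin{proposition}\label{PROP: lower}
Let $p$ be the indicator function of a bounded interval and let $\sigma>0$. Then
\[
\liminf_{\alpha\to0}\frac{\mathcal E_J(\alpha)}{\alpha\log(1/\alpha)}\geq1,
\qquad\text{and}\qquad
\limsup_{\alpha\to0}\frac{\mathcal E_\pi(\alpha)}{\alpha\log(1/\alpha)}\geq\frac16\quad\text{for every prior }\pi .
\]
\end{proposition}

For this model, the second statement strengthens the non-existence of exact matching priors \citep{ry2023}: no prior even keeps the error within a constant multiple of its nominal value.

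\subsection{Bounds for exponential families}

The coverage bounds do not depend on normality. Suppose that the selective density of a sufficient statistic is
\begin{equation}\label{EQ: nef}
f_\theta(y)=q(y)\exp\{\theta y-K(\theta)\},\qquad\theta\in\Theta=\Big\{\theta\colon\int q(x)e^{\theta x}\dd x<\infty\Big\},
\end{equation}
where $q$ is log-concave and is positive precisely on an open interval $I$, and $\Theta$ is non-empty. Then Proposition \ref{PROP: jeffreys} holds unchanged, and \eqref{EQ: sharp} holds with weak inequalities for the prior that is uniform on $\Theta$. Appendices \ref{APP: sharp} and \ref{APP: jeffreys} are written in this generality.

\begin{example}
\textit{Data carving}. Take a random sample from a full natural exponential family with log-concave densities, and suppose that selection occurs when the first $n_1<n$ observations lie in a convex set. By Pr\'ekopa's theorem, the selective density of the sum of all $n$ observations has the form \eqref{EQ: nef}. Selection does not enlarge the natural parameter space, because at least one observation is unaffected by it. This covers the exponential model in Example 3.1 of \citet{ry2020}, for every sample size and every rate. The guarantee concerns the exact Jeffreys prior of the selective model, rather than the normal approximation to it used there.
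\end{example}

\subsection{The selected mean problem}

Suppose that the largest of $m$ independent normal sample means with known variances is selected, and that further data may then be collected from the winning population. Conditionally on the losing means, this is a one-dimensional model with selection function $\mathbf 1(y>t)$ or $\Phi\{c(y-t)\}$, where $t$ is the largest losing mean \citep{ry2020}. Our inequalities do not involve $t$, so they persist after averaging over the losing means. For posteriors based on this conditional likelihood, the uniform prior therefore has coverage in $(\Psi^{-1}(\alpha),\alpha)$, and the Jeffreys prior obeys the bound of Proposition \ref{PROP: jeffreys}. Both statements hold for every $m$ and every configuration of the population means.

\section{Discussion}

We have shown that the direction of the coverage error of the uniform prior is governed by the convexity of $p'/p$, and that log-concavity of $p$ limits its size. The Jeffreys prior reduces the worst-case error from order $\alpha^{1/2}$ to the optimal order $\alpha\log(1/\alpha)$, which gives a finite-sample reason to prefer it. Some questions remain. At a single value of $\sigma$ we have proved that (T) is sufficient, but not that it is necessary. The best constant in Proposition \ref{PROP: jeffreys} is only located in $[1,4/3]$. Finally, our results accommodate nuisance parameters that can be removed by conditioning, and do not cover marginal posteriors obtained by integrating them out.

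\vspace{1cm}
{\LARGE\textbf{Appendix}}

\appendix

\section{Skewness and the probability-matching prior}\label{APP: prelim}

We work in the family \eqref{EQ: nef}. After rescaling to $\sigma=1$, this includes every normal model with log-concave $p$. The class of such families is closed under the reflection $(y,\theta)\mapsto(-y,-\theta)$, which replaces $H$, $\Pi_U$ and $\Pi_J$ by their complements.

Fix $y\in I$, write $f=f_\theta(y)$ and $H=H(\theta;y)$, and let primes denote derivatives in $\theta$. Put
\[
A=\frac Hf=\int_y^\infty e^{\theta(x-y)}\frac{q(x)}{q(y)}\dd x,\qquad
B=\frac{1-H}f=\int_{-\infty}^y e^{\theta(x-y)}\frac{q(x)}{q(y)}\dd x .
\]
The interval $\Theta$ is open, because an integrable log-concave function has exponentially decaying tails. By monotone convergence, $A$ increases to infinity towards the upper end of $\Theta$, and $B$ does so towards the lower end. Hence $H=A/(A+B)$ increases from $0$ to $1$. Also, $f=1/(A+B)$ tends to zero at both ends and is log-concave in $\theta$, so it is integrable over $\Theta$.

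Let $X$ be any random variable with finite variance whose density is positive precisely on an open interval containing $y$. With $H=\PP(X>y)$, define
\begin{gather*}
a=\E[X-y\mid X>y],\qquad b=\E[y-X\mid X<y],\qquad r=\frac a{a+b},\\
c_+=\frac{\var(X\mid X>y)}{a^2},\qquad c_-=\frac{\var(X\mid X<y)}{b^2},\\
\kappa=r-H+c_+r^2-c_-(1-r)^2 .
\end{gather*}
For $X\sim f_\theta$, differentiation under the integral sign gives $A'=aA$, $B'=-bB$, $a'=c_+a^2$ and $b'=-c_-b^2$. Therefore $H'=H(1-H)(a+b)$, the prior \eqref{EQ: pmp} is $\pi_y=AB(a+b)/(A+B)$, and
\begin{equation}\label{EQ: slope}
(\log\pi_y)'=(1-H)a-Hb+\frac{c_+a^2-c_-b^2}{a+b}=(a+b)\kappa .
\end{equation}

Write $\cv$ for the coefficient of variation. The first lemma is a standard property of star-shaped transformations \citep{barlow}.

\begin{lemma}\label{LEM: cv}
Let $V\geq0$, and let $k$ be increasing with $k(0)=0$. Suppose that $V$ and $k(V)$ have positive means and finite variances. If $k$ is convex, then $\cv\{k(V)\}\geq\cv(V)$. If $k$ is concave, the inequality is reversed.
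\end{lemma}

\begin{proof}
Rescale $k$ so that $\E[k(V)]=\E[V]$. If $k$ is convex, then $k(v)/v$ is non-decreasing. So either $k(V)=V$ almost surely, or $k(v)-v$ changes sign once, from negative to positive, at some $v_0$. In the latter case,
\[
\E[k(V)^2]-\E[V^2]=\E\big[\{k(V)-V\}\{k(V)+V-k(v_0)-v_0\}\big]\geq0 .
\]
If $k$ is concave, the sign change goes in the opposite direction.
\end{proof}

\begin{lemma}\label{LEM: skew}
Let $g$ be strictly increasing and convex on the range of $X$, and suppose that $g(X)$ has finite variance. When $(X,y)$ is replaced by $(g(X),g(y))$, $H$ is unchanged, $r$ and $c_+$ do not decrease, and $c_-$ does not increase. Moreover, $\kappa$ strictly increases unless $g$ is affine, in which case it is unchanged.
\end{lemma}

\begin{proof}
These five quantities are invariant under increasing affine maps. We may thus assume that $y=g(y)=0$ and that $1$ is a subgradient of $g$ at $0$, so that $g(x)\geq x$. Then $a$ does not decrease and $b$ does not increase, and one of them changes unless $g$ is the identity. Hence $r$ strictly increases unless $g$ is affine. The claims for $c_+$ and $c_-$ follow from Lemma \ref{LEM: cv}, applied to the two conditional distributions with the convex function $g(v)$ and the concave function $-g(-v)$ respectively. Finally, $\kappa$ is strictly increasing in $r\in(0,1)$, increasing in $c_+$ and decreasing in $c_-$.
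\end{proof}

We use two reference families. In the normal location family $\pi_y$ is constant, so $\kappa=0$ for every normal distribution and every $y$. In the family $f_\theta(y)=-\theta e^{\theta y}$, with $y>0$ and $\theta<0$, we have $H=e^{\theta y}$ and $\pi_y=y^2/\log(1/H)$. Direct calculation and \eqref{EQ: slope} then show that an exponential distribution has $c_+=1$ and $r=\kappa=(1-H)/\log(1/H)$.

If $X$ has a log-concave density, its survival function is log-concave. Thus $g(x)=-\log\PP(X>x)$ is convex, and $g(X)$ is standard exponential. Lemma \ref{LEM: skew} gives
\begin{equation}\label{EQ: exp bounds}
\kappa\leq\frac{1-H}{\log(1/H)},\qquad r\leq\frac{1-H}{\log(1/H)},\qquad c_+\leq1 .
\end{equation}
The first inequality is strict unless $X$ has a shifted exponential distribution. Applying the last two inequalities to $(-X,-y)$, and using $-\log(1-H)\geq H/(1-H/2)$, we also obtain
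\begin{equation}\label{EQ: reflected bounds}
r\geq H/2,\qquad c_-\leq1 .
\end{equation}

\section{Proof of Proposition \ref{PROP: char}}\label{APP: char}

Clearly (b) implies (c). We show that (a) implies (b), together with the statement on strictness, and then that (c) implies (a).

\subsection{Sufficiency}

Condition (T) is invariant under rescaling, so take $\sigma=1$. The convex function $p'/p$ is non-increasing on $I=(t,\infty)$, since otherwise it would tend to $+\infty$ and $p$ would be unbounded. Thus $p$ is log-concave and Appendix \ref{APP: prelim} applies.

Fix $\theta$ and let $F$ be the distribution function of $f_\theta$. We claim that $g=\Phi^{-1}\circ F$ is concave on $I$. If it is not, lowering one of its chords slightly gives an increasing affine function $\ell$ such that $g-\ell$ has signs $+,-,+$ at three increasing points. The function $F-\Phi\circ\ell$ has the same signs at these points. Its limit at $t$ is at most zero, and its limit at $\infty$ is zero. Its derivative therefore has signs $+,-,+,-$ at four increasing points of $I$, and so does
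\[
R(x)=\log f_\theta(x)-\log[\ell'\phi\{\ell(x)\}].
\]
Hence $\mathrm dR/\mathrm dx$ has signs $-,+,-$ at three increasing points. This is impossible, because $\mathrm dR/\mathrm dx$ is the sum of $p'/p$ and an affine function, and is thus convex.

It follows that $f_\theta$ is the image of the standard normal distribution under the increasing convex map $g^{-1}$. This map is affine only if $f_\theta$ is normal, that is, if $\log p$ is a polynomial of degree at most two on $\R$. In that case the selective model is a normal location model whose mean is affine in $\theta$, and the uniform prior matches exactly.

In all other cases, Lemma \ref{LEM: skew} gives $\kappa>0$ for all $\theta$ and $y$, so $\pi_y$ is strictly increasing by \eqref{EQ: slope}. The ratio of the density of $H(\cdot\,;y)$ to that of $\Pi_U(\cdot\mid y)$ is proportional to $\pi_y$. Therefore $\Pi_U(\theta\mid y)>H(\theta;y)$. Choosing $y$ with $H(\theta;y)=\alpha$ in \eqref{EQ: sign} gives $C_U(\theta,\alpha)<\alpha$.

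\subsection{Necessity}

Let $\sigma$ range over the sequence in (c). By \eqref{EQ: identity},
\begin{equation}\label{EQ: order}
H(\theta;y)\leq\Pi_U(\theta\mid y),\qquad\theta\in\R,\ y\in I .
\end{equation}
Let $\mathcal L$ be the set of Lebesgue points of $p$ in $I$, which has full measure in $I$. Put
\[
Z(y)=\int\frac{\phi_\sigma(y-s)}{\varphi(s)}\dd s,\qquad\mu(y)=p(y)Z(y)=\int f_s(y)\dd s .
\]
The function $Z$ is positive and continuous on $I$.

\medskip
\noindent\textit{Step 1: the support of $p$.} Fix one value of $\sigma$ and, for this step only, rescale it to $1$. Let $y\in\mathcal L$. As $\theta\to\infty$,
\[
\int_{-\infty}^y\phi(x-\theta)p(x)\dd x=\phi(\theta-y)\int_0^\infty e^{-(\theta-y)v-v^2/2}p(y-v)\dd v=\phi(\theta-y)\frac{p(y)+o(1)}\theta .
\]
Set $G(\theta)=\int_\theta^\infty\phi(s-y)\varphi(s)^{-1}\dd s=Z(y)\{1-\Pi_U(\theta\mid y)\}$. Then \eqref{EQ: order} gives
\[
G(\theta)\leq Z(y)\{1-H(\theta;y)\}=-G'(\theta)\frac{\mu(y)+o(1)}\theta .
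\]
Consequently $G(\theta)=O(e^{-\theta^2/(2j)})$ for every $j>\mu(y)$. On the other hand, $\varphi\leq1$ implies $G(\theta)\geq\Phi(y-\theta)$. This forces $\mu(y)\geq1$, that is, $p(y)\geq1/Z(y)$.

If $I$ had a finite upper endpoint $t_+$, we would have $\varphi(s)\leq\Phi(t_+-s)\leq\phi(s-t_+)$ for $s\geq t_++1$. Then $G$ would decay at most exponentially, which is a contradiction. So $I=(t,\infty)$ for some $t\geq-\infty$, and $u=\log p$ is finite on $\mathcal L$ and locally essentially bounded on $I$.

\medskip
\noindent\textit{Step 2: an integrated form of \eqref{EQ: order}.} For $y\in I$ define
\begin{align*}
M(\theta,y)&=\int_{-\infty}^\theta H(s;y)\dd s=\int_y^\infty\mu(x)\Pi_U(\theta\mid x)\dd x,\\
\bar M(\theta,y)&=\int_\theta^\infty\{1-H(s;y)\}\dd s=\int_t^y\mu(x)\{1-\Pi_U(\theta\mid x)\}\dd x .
\end{align*}
The equalities follow from Tonelli's theorem. The integrals are finite, because $p$ has mass on both sides of $y$ and so both tails of $H(\cdot\,;y)$ decay at least exponentially.

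Fix $y\in I$ and let $\Delta(x)=\int_y^x\mu(v)\dd v$. The functions $x\mapsto M\{\theta+\Delta(x),x\}$ and $x\mapsto\bar M\{\theta+\Delta(x),x\}$ are locally Lipschitz on $I$. Since $H$ is jointly continuous, at each $x\in\mathcal L$ both have derivative
\[
\mu(x)\big[H\{\theta+\Delta(x);x\}-\Pi_U\{\theta+\Delta(x)\mid x\}\big]\leq0 .
\]
For $h>0$ write $\Delta(y+h)=h+\sigma^2\beta_\sigma$. The number $\beta_\sigma$ depends on $y$ and $h$, but not on $\theta$. We have shown that, for all $\theta$,
\begin{equation}\label{EQ: M}
M(\theta+h+\sigma^2\beta_\sigma,\,y+h)\leq M(\theta,y),\qquad
\bar M(\theta+h+\sigma^2\beta_\sigma,\,y+h)\leq\bar M(\theta,y).
\end{equation}

\medskip
\noindent\textit{Step 3: the limit as $\sigma\to0$.} Let $\theta,y\in\mathcal L$, $d=y-\theta$ and $\beta\in\R$. We claim that, if $d>0$,
\begin{equation}\label{EQ: limit}
\frac{M(\theta+\sigma^2\beta,y)}{\sigma^4\phi_\sigma(d)}\longrightarrow\frac{p(y)}{p(\theta)}\,\frac{e^{\beta d}}{d^2}.
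\end{equation}
Write $M$ as a double integral of $f_s(x)$, and substitute $s=\theta-\sigma^2v$ and $x=y+\sigma^2w$. The left side of \eqref{EQ: limit} becomes
\[
\int_{-\beta}^\infty e^{-dv}\,
\frac{\int_0^\infty e^{-dw-\sigma^2vw-\sigma^2w^2/2}\,p(y+\sigma^2w)\dd w}
{\int\phi(z)e^{-\sigma vz}\,p(\theta+\sigma z)\dd z}\dd v,
\]
where the denominator is $e^{\sigma^2v^2/2}\varphi(\theta-\sigma^2v)$. For fixed $v$, the numerator tends to $p(y)/d$ and the denominator to $p(\theta)>0$, because $p$ is bounded and $y$ and $\theta$ are Lebesgue points. For small $\sigma$ and all $v\geq-\beta$, the numerator is at most $2/d$, and the denominator is at least
\[
e^{-\sigma|v|}\int_{-1}^1\phi(z)p(\theta+\sigma z)\dd z\geq\tfrac12e^{-d|v|/2}p(\theta).
\]
Dominated convergence proves \eqref{EQ: limit}. The reflected calculation shows that, if $d<0$, then \eqref{EQ: limit} holds with $\bar M$ in place of $M$.

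\medskip
\noindent\textit{Step 4: convexity.} Fix $h>0$, and let $D(x)=u(x+h)-u(x)$ on $\mathcal L_h=\{x\in\mathcal L\colon x+h\in\mathcal L\}$. Fix $y\in\mathcal L_h$, and pass to a subsequence along which $\beta_\sigma\to\beta^*\in[-\infty,\infty]$.

Suppose that $\theta\in\mathcal L_h$, $\theta<y$, and that $\beta<\beta^*$ is real. As $M$ is increasing in its first argument, \eqref{EQ: M} gives $M(\theta+h+\sigma^2\beta,y+h)\leq M(\theta,y)$ for small $\sigma$. Applying \eqref{EQ: limit} to both sides and taking logarithms,
\begin{equation}\label{EQ: support}
D(y)+\beta(y-\theta)\leq D(\theta).
\end{equation}
The same argument with $\bar M$, which is decreasing in its first argument, gives \eqref{EQ: support} for $\theta\in\mathcal L_h$ with $\theta>y$ and real $\beta>\beta^*$. The first family of inequalities excludes $\beta^*=\infty$ and the second excludes $\beta^*=-\infty$. Hence \eqref{EQ: support} holds with $\beta=\beta^*$ for all $\theta\in\mathcal L_h$.

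Thus $D$ has a supporting line at every point of $\mathcal L_h$. The supremum of these lines is a convex function that agrees with $D$ almost everywhere on $I$, and is therefore finite on $I$. It follows that $u''(\cdot+h)-u''\geq0$ as a distribution on $I$. Dividing by $h$ and letting $h\to0$ gives $u'''\geq0$. A distribution with non-negative second derivative is a convex function, so $u$ agrees almost everywhere on $I$ with a primitive of a convex function. This is condition (T). \qed

\section{Proof of Proposition \ref{PROP: increasing}}\label{APP: increasing}

Take $\theta_k=-k$ and $\delta_k=(1-c)\Phi(-k)/\{c\Phi(k)\}$, with $k$ large enough that $\delta_k<1$. Then $\varphi(s)=\delta_k\Phi(-s)+\Phi(s)\geq\delta_k$, and $H(s;0)=\Phi(s)/\varphi(s)$ is increasing in $s$ with $H(-k;0)=c$. Hence
\[
\int_{-\infty}^{-k}\frac{\phi(s)}{\varphi(s)}\dd s\leq\frac{\Phi(-k)}{\delta_k}\leq\frac c{1-c},\qquad
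\int_{-k}^0\frac{\phi(s)}{\varphi(s)}\dd s\geq c\int_{-k}^0\frac{\phi(s)}{\Phi(s)}\dd s\to\infty .
\]
So $\Pi_U(-k\mid0)\to0$, and \eqref{EQ: identity} gives $C_U(-k,\alpha)\geq c$ for large $k$.

For the opposite bound, note that $\delta_k/\varphi(v-k)$ is at most $1$, and tends to $1$ if $v<0$ and to $0$ if $v>0$. By dominated convergence, $\Pi_U(-k\mid z-k)\to1$ for each fixed $z$. Therefore
\[
\limsup_{k\to\infty}C_U(-k,\alpha)\leq\lim_{k\to\infty}H(-k;z-k)=c+(1-c)\Phi(-z).
\]
Letting $z\to\infty$ completes the proof. \qed

\section{Proof of Proposition \ref{PROP: sharp}}\label{APP: sharp}

Work in the family \eqref{EQ: nef}. By \eqref{EQ: slope} and \eqref{EQ: exp bounds},
\[
\big[\log\{\pi_y\log(1/H)\}\big]'=(a+b)\left\{\kappa-\frac{1-H}{\log(1/H)}\right\}\leq0 .
\]
Now $\Psi(H)$ is a distribution function in $\theta$ with density $f\pi_y\log(1/H)$, while $\Pi_U$ has density proportional to $f$. The ratio of the first density to the second is non-increasing, so $\Pi_U\leq\Psi(H)$. Choosing $y$ with $H(\theta;y)=\Psi^{-1}(\alpha)$ in \eqref{EQ: sign} gives $C_U(\theta,\alpha)\geq\Psi^{-1}(\alpha)$. A selective normal density is bounded by a multiple of a normal density, so it is never a shifted exponential density, and for it all these inequalities are strict. The upper bound follows by reflection.

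For sharpness, it suffices by rescaling and reflection to take $\sigma=1$ and $p(y)=\mathbf 1(y>0)$. Fix $z>0$, put $\theta=-\lambda$ and $y=z/\lambda$, and let $\lambda\to\infty$. Then $H(\theta;y)=\Phi(-\lambda-y)/\Phi(-\lambda)\to e^{-z}$.

The posterior density at $s$ is proportional to $y^2e^{sy}h_1(s)$, where $h_1=\phi/\Phi$. The integral of this function over $s>0$ tends to zero. On $s<0$, the substitution $s=-v/y$ gives the integrand $e^{-v}yh_1(-v/y)$. Since $x\leq h_1(-x)\leq x+1$ for $x\geq0$, this lies between $ve^{-v}$ and $(v+y)e^{-v}$. Therefore
\[
\Pi_U(\theta\mid y)\to\int_z^\infty ve^{-v}\dd v=\Psi(e^{-z}).
\]
If $e^{-z}>\Psi^{-1}(\alpha)$, then \eqref{EQ: sign} gives $\limsup_{\lambda\to\infty}C_U(-\lambda,\alpha)\leq e^{-z}$. Together with the lower bound, this proves that $C_U(-\lambda,\alpha)\to\Psi^{-1}(\alpha)$. \qed

\section{Proof of Proposition \ref{PROP: jeffreys}}\label{APP: jeffreys}

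We use the family \eqref{EQ: nef} and the notation of Appendix \ref{APP: prelim}. Let $m$ and $\omega$ be the mean and standard deviation of $X\sim f_\theta$, so that $\pi_J\propto\omega$. Let $N_-$ and $N_+$ be the integrals of $\omega f$ over the parts of $\Theta$ below and above $\theta$. Then $\Pi_J=N_-/(N_-+N_+)$, provided that both are finite.

\medskip
\noindent\textit{Step 1: an upper bound for $N_+$.} Decomposing the variance according to whether $X>y$, and using $c_\pm\leq1$,
\[
\frac{\omega^2}{(a+b)^2}\leq Hr^2+(1-H)(1-r)^2+H(1-H)=(1-H-r)^2+2H(1-H).
\]
The square root of the right side is $1$-Lipschitz in $r$ and equals $1-H/2$ at $r=H/2$. The function $(4-H)r/(3H)+(1-H)/3$ takes the same value at $r=H/2$ and has slope at least $1$ in $r$. As $r\geq H/2$ by \eqref{EQ: reflected bounds},
\[
\omega f\leq f(a+b)\left\{\frac{(4-H)r}{3H}+\frac{1-H}3\right\}=-\left(\frac{4-H}{3A}\right)' .
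\]
Integrating from $\theta$ to the upper end of $\Theta$ gives
\begin{equation}\label{EQ: Nplus}
N_+\leq\frac{4-H}{3A}=\frac{4-H}{3H}\,f .
\end{equation}
By reflection $N_-$ is also finite, so the posterior is proper.

\medskip
\noindent\textit{Step 2: a lower bound for $N_-$.} Lemma 2 of \citet{bubeck} states that a centred log-concave random variable $V$ satisfies $\E[V^3]\leq2\,\E[V^2]^{3/2}$. Since $(\omega^2)'=\E[(X-m)^3]$, it follows that $\omega'\leq\omega^2$.

Put $\zeta=(y-m)/\omega$, and write $x_+=\max(x,0)$. Then $f'=\zeta\omega f$. Where $\zeta>0$ we also have $-\zeta'=\omega+\zeta\omega'/\omega\leq\omega(1+\zeta)$, and so
\[
\left(\frac f{1+\zeta}\right)'=\frac{\zeta\omega f}{1+\zeta}-\frac{f\zeta'}{(1+\zeta)^2}\leq\omega f .
\]
Where $\zeta<0$ we have $f'<0<\omega f$. The function $f/(1+\zeta_+)$ is locally Lipschitz and tends to zero at the lower end of $\Theta$, so integration gives
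\begin{equation}\label{EQ: Nminus}
N_-\geq\frac f{1+\zeta_+}.
\end{equation}

\medskip
\noindent\textit{Step 3: a bound for $\zeta$.} Let $z=\log(1/H)$. We show that $\zeta\leq z$ if $H\leq1/5$. With $g(x)=-\log\PP(X>x)$, the variable $V=g(X)$ is standard exponential and $g(y)=z$. We have $(y-X)_+=k\{(z-V)_+\}$, where $k(v)=y-g^{-1}(z-v)$ is increasing and convex on $[0,z)$ with $k(0)=0$. Moreover, $y-m\leq\E[(y-X)_+]$, and $\omega^2\geq\var\{(y-X)_+\}$ because $x\mapsto(y-x)_+$ is $1$-Lipschitz. By Lemma \ref{LEM: cv},
\[
\zeta\leq\frac1{\cv\{(y-X)_+\}}\leq\frac1{\cv\{(z-V)_+\}}=\frac{z-1+H}{(1-2zH-H^2)^{1/2}} .
\]
The last expression is at most $z$ if and only if
\[
2z^2H+zH^2\leq(1-H)\left(2-\frac{1-H}z\right).
\]
For $z\geq\log5$, the left side is at most $8e^{-2}+(\log5)/25<1.15$. Since $(1-e^{-z})/z$ is decreasing, the right side is at least $0.8(2-0.8/\log5)>1.2$. This proves the claim.

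\medskip
\noindent\textit{Step 4: coverage.} By \eqref{EQ: Nplus}, \eqref{EQ: Nminus} and Step 3, whenever $H\leq1/5$,
\[
\Pi_J\geq\frac{3H}{(4-H)(1+z)+3H}=\frac{3H}{4+4z+H(2-z)} .
\]
Given $\theta$ and $\alpha\leq0.05$, put $L=\log(1/\alpha)$ and choose $y$ so that $H=4\alpha L/3$. Then $H\leq(\log20)/15<1/5$. Also $z=L-\log(4L/3)<L-1.38$ and $H(2-z)<0.08$, so the denominator above is less than $4L$. Hence $\Pi_J(\theta\mid y)>\alpha$, and \eqref{EQ: sign} gives $C_J(\theta,\alpha)<4\alpha L/3$. By reflection, the same bound holds for $1-C_J(\theta,1-\alpha)$. \qed

\section{Proof of Proposition \ref{PROP: lower}}\label{APP: lower}

After increasing affine changes of the observation and the parameter, the model is \eqref{EQ: nef} with $I=(0,1)$, $\Theta=\R$ and $q(x)=\exp\{\nu x(1-x)\}$ for some $\nu>0$. It is invariant under $(y,\theta)\mapsto(1-y,-\theta)$. With $n(s)^{-1}=\int_0^1e^{-sx}q(x)\dd x$, we have
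\[
f_{-s}(y)=q(y)n(s)e^{-sy},\qquad f_s(y)=q(y)n(s)e^{-s(1-y)} .
\]
As $s\to\infty$, rescaling $x$ by $s$ shows that $n(s)\sim s$, and that the standard deviation satisfies $\omega(s)=\omega(-s)\sim1/s$. For fixed $k>0$, identity \eqref{EQ: identity} gives, as $\theta\to\infty$,
\begin{equation}\label{EQ: tail}
\mathcal E_\pi\{1-\Pi(\theta\mid k/\theta)\}\geq1-H(\theta;k/\theta)\sim(1-e^{-k})e^{k-\theta}.
\end{equation}
Furthermore, for any $T\geq0$ and $y\in I$,
\begin{equation}\label{EQ: ratio}
1-\Pi(\theta\mid y)\leq\frac{\int_\theta^\infty\pi(s)n(s)e^{-s(1-y)}\dd s}{\int_T^\infty\pi(-s)n(s)e^{-sy}\dd s}.
\end{equation}

Consider first the Jeffreys prior. Since $\omega(s)n(s)\to1$, the right side of \eqref{EQ: ratio}, with $T=0$ and $y=k/\theta$, is asymptotic to $ke^{k-\theta}/\theta$. For small $\alpha$, let $\theta$ solve $(1+k)ke^{k-\theta}/\theta=\alpha$. Then $\theta\sim\log(1/\alpha)$ and $1-\Pi_J(\theta\mid k/\theta)\leq\alpha$, so \eqref{EQ: tail} gives
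\[
\liminf_{\alpha\to0}\frac{\mathcal E_J(\alpha)}{\alpha\log(1/\alpha)}\geq\frac{1-e^{-k}}{k(1+k)} .
\]
Letting $k\to0$ proves the first claim.

For the second, suppose that some prior satisfies $\mathcal E_\pi(\alpha)\leq\alpha\log(1/\alpha)/6$ for all small $\alpha$. Take $k=1/2$ and $\alpha_\theta=2.3\,e^{1/2-\theta}/\theta$. Then $\mathcal E_\pi(\alpha_\theta)\leq\{2.3/6+o(1)\}e^{1/2-\theta}$. Since $2.3/6<1-e^{-1/2}$, \eqref{EQ: tail} and the monotonicity of $\mathcal E_\pi$ imply that
\[
1-\Pi\{\theta\mid1/(2\theta)\}>\alpha_\theta\qquad\text{for all large }\theta .
\]
The same holds for the prior $\pi(-\theta)$, which by invariance has the same error function.

Insert these two bounds in \eqref{EQ: ratio}, clear the denominators, add, and multiply by $e^{\theta-1/2}$. Put $w(s)=n(s)\{\pi(s)+\pi(-s)\}$ and $\rho=1-1/(2T)$. For all large $T$ and all $\theta\geq T$ we have $\rho\leq1-1/(2\theta)$, and we obtain
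\[
\int_\theta^\infty w(s)e^{-\rho(s-\theta)}\dd s\geq\frac{2.3}\theta\int_T^\infty w(s)e^{-s/(2\theta)}\dd s .
\]
Integrating over $\theta\in[T,4T]$ gives
\begin{equation}\label{EQ: averaged}
\frac1\rho\int_T^\infty w(s)e^{-\rho(s-4T)_+}\dd s\geq2.3\int_T^\infty w(s)Q(s)\dd s,\qquad Q(s)=\int_T^{4T}e^{-s/(2\theta)}\frac{\mathrm d\theta}\theta .
\end{equation}
The integral on the left is positive. It is also finite, because the posterior is proper at $y=\rho$ and at $y=1-\rho$. For $T\geq1$ we have $1/(2\theta)\leq\rho$ on $[T,4T]$, so $Q(s)\geq Q(4T)e^{-\rho(s-4T)_+}$. By Jensen's inequality,
\[
Q(4T)=\int_{1/2}^2\frac{e^{-x}}x\dd x\geq(\log4)\exp\left(-\frac{3}{2\log4}\right)>0.46 .
\]
Thus \eqref{EQ: averaged} implies $1/\rho\geq2.3\times0.46>1.05$, which is false for large $T$. This contradiction proves the second claim. \qed

\end{document}
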